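# Distribution of Scattering Matrix Elements for an Ergodic Cavity in an Unknown Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measured distributions of scattering-matrix elements are usually compared with the Heidelberg model, in which the Hamiltonian is a random matrix and losses are represented by fictitious channels. For time-reversal invariant systems, we prove two theorems on when this description becomes exact. First, every isotropic ensemble of passive scattering matrices that extends isotropically to any number of antennas is a unique mixture of Heidelberg ensembles, labeled by hidden transmission coefficients and a uniform absorption. Second, we derive isotropy, in the limit of large size, for a deterministic Hamiltonian with independent site potentials, which may take only two values. We assume a stable average scattering matrix and Hauser–Feshbach factorization at one mesoscopic scale, together with a nonresonance condition on phase shifts. The cavity may be attached to any passive environment that is negligible at that scale. Averages are taken over the disorder, the antenna positions and the energy of the cavity. We verify the assumptions inside the band for weak bounded disorder, Bernoulli disorder included, on all regular expanders with few short cycles.

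---

A scattering experiment seldom controls all open channels. A microwave resonator is probed through two antennas while power leaks into its walls. A grain of a disordered conductor exchanges waves with a sample that may be metallic or localized. For microwave billiards, random-matrix formulas with fictitious channels nevertheless fit the data very well [1,2]. We ask why they should, since neither the cavity nor its surroundings is a Gaussian random matrix.

Let $H$ be the real symmetric $N\times N$ Hamiltonian of the cavity. Everything else enters through a complex symmetric self-energy $\Sigma$ with $\operatorname{Im}\Sigma\le0$. For antennas with couplings $\gamma=\operatorname{diag}(\gamma_a)$, the scattering matrix is

$$S=\frac{1+i\gamma^{1/2}\mathcal G(E)\gamma^{1/2}}{1-i\gamma^{1/2}\mathcal G(E)\gamma^{1/2}},\qquad \mathcal G(z)=(H+\Sigma-z)^{-1},\tag{1}$$

with $\mathcal G(E)$ restricted to the antenna sites. The Heidelberg approach [3] draws $H$ from the Gaussian Orthogonal Ensemble (GOE). The Mexico approach [4] postulates the law of $S$ itself. Brouwer connected the two [5].

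Within the Heidelberg model, the distribution of the diagonal elements was obtained in [6] and that of the off-diagonal ones by Kumar *et al.* [1]. Later developments include the Ericson transition [7]; see [8] for a review. The sigma model predicts that the local formulas survive in extended media, with a modified channel factor [6]. Rigorous results cover invariant ensembles with broken time reversal [9] and a single lossless channel [10]. GOE level statistics have recently been proved for random regular graphs [11], for such graphs with weak uniform disorder [12], and for weakly disordered finite tori [13]. These theorems concern closed systems. For the Anderson model on deterministic expanders, quantum ergodicity was proved in [14].

Here we make no statistical assumption on the environment. We first classify all isotropic ensembles, in the spirit of the ergodic method of Olshanski and Vershik [15]. We then derive isotropy from the effect of changing the potential at a single site. One step shows that all approximate eigenvectors have Gaussian entries. Backhausz and Szegedy discovered this phenomenon for random regular graphs [16]; our proof is different and uses only the randomness of the potential.

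We call a random infinite complex symmetric matrix $K$ a *passive array* if its $m\times m$ corners satisfy $\operatorname{Im}K^{(m)}\ge0$. Passing to a corner means removing antennas. The array is *isotropic* if, for every $m$, the law of

$$S^{(m)}=(1+iK^{(m)})(1-iK^{(m)})^{-1}$$

is invariant under $S\mapsto uSu^T$, $u\in U(m)$. An invariant law on symmetric contractions gives no mass to $\det(1+S)=0$. The isotropic laws therefore form a weakly compact set.

The only real isotropic array is the Lorentzian array $L$, for which every $S^{(m)}$ belongs to the Circular Orthogonal Ensemble (COE) [5]. Split its indices into two infinite sets, observed ($o$) and hidden ($h$). Given a finite list $1\ge T_1\ge\dots\ge T_n\ge0$, write $T_c=4\gamma_c/(1+\gamma_c)^2$ with $\gamma_c\le1$. Let $\mathcal H_T$ be the law of

$$K=L_{oo}+iL_{oh}\gamma^{1/2}(1-iX)^{-1}\gamma^{1/2}L_{ho},\qquad X=\gamma^{1/2}L_{hh}\gamma^{1/2}.\tag{2}$$

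Equivalently, with $U\in\mathrm{COE}(m+n)$ and $R=\operatorname{diag}\sqrt{1-T_c}$,

$$S^{(m)}=U_{oo}-U_{oh}R(1+U_{hh}R)^{-1}U_{ho}.\tag{3}$$

Thus $\mathcal H_T$ is isotropic. Following [5], we take it as the definition of the infinite-dimensional Heidelberg model with hidden transmission coefficients $T_c$.

Let $\Omega$ consist of the pairs $\omega=(T,\tau)$ with $1\ge T_1\ge T_2\ge\dots\ge0$ and $\sum T_c\le\tau<\infty$, under coordinatewise convergence, together with one point $\infty$ reached when $\tau\to\infty$. This space is compact, and finite lists with $\tau=\sum T_c$ are dense in it. The excess $\tau-\sum T_c$ comes from infinitely many infinitely weak channels, which is the usual representation of uniform absorption [17].

**Theorem 1.** *The map $T\mapsto\mathcal H_T$ extends continuously to $\Omega$, with $S=0$ under $\mathcal H_\infty$. A passive array is isotropic if and only if its law is*

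$$\int_\Omega \mathcal H_\omega\,P(d\omega)\tag{4}$$

*for a probability measure $P$. This measure is unique. It is the limit, as $M\to\infty$, of the law $P_M$ of the list of eigenvalues of $1-S^{(M)\dagger}S^{(M)}$.*

*Proof.* We begin with continuity at finite $\tau$. By Kallenberg's theorem [18], a real symmetric array invariant in law under orthogonal conjugations has the form

$$\alpha\delta_{ab}+\alpha'(\xi_{ab}+\xi_{ba})+\sum_j\alpha_j(\xi^j_a\xi^j_b-\delta_{ab}).$$

The $\xi$'s are independent standard Gaussians, the random coefficients are independent of them, and $\sum\alpha_j^2<\infty$. Given the coefficients, $L$ is therefore exchangeable with finite moments.

Put $B_k(\gamma)=(L_{oh}\gamma^{1/2}X^k\gamma^{1/2}L_{ho})_{ab}$. By exchangeability and inclusion–exclusion, the conditional mean of $B_k(\gamma)B_k(\gamma')$ is a fixed polynomial in the sums $\sum_c\gamma_c^p\gamma_c'^q$. Let both lists tend to the same point of $\Omega\setminus\{\infty\}$. Since $\gamma_c\le C/c$ and $T_c=4\gamma_c+O(\gamma_c^2)$, all these sums converge. Hence $B_k(\gamma)$ is Cauchy in conditional $L^2$. The Hilbert–Schmidt norms of $X$ and $\gamma^{1/2}L_{ha}$ have bounded conditional second moments. Approximating $(1-ix)^{-1}$ by polynomials on a large interval, we see that (2) converges in probability.

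Next let $\tau\to\infty$. Extend $K$ to the hidden indices as $(L^{-1}-i(0\oplus\gamma))^{-1}$, on finite corners. Then $\sum_c\gamma_c|K_{1c}|^2=\operatorname{Im}K_{11}$ is tight, so $K_{1c}\to0$ in probability for a suitable choice of $c$. Let $\tilde K$ be the array with $\gamma_c$ set to zero. On the observed indices together with $c$ it is isotropic, and

$$K_{ac}=\frac{\tilde K_{ac}}{1-i\gamma_c\tilde K_{cc}},\qquad K_{ab}=\tilde K_{ab}+i\gamma_c\tilde K_{ac}K_{cb}.$$

Every limit of $\tilde K$ is thus isotropic and diagonal, which forces $S=0$. The same follows for $K$. This proves the continuous extension, and all mixtures (4) are isotropic.

Conversely, let $K$ be isotropic. By Takagi's factorization, $S^{(M)}$ has the law of $-uRu^T$, where $T$ has law $P_M$ and $u$ is an independent Haar unitary. The matrix $S^{(m)}$ is its reduction $s=S_{11}-S_{12}(1+S_{22})^{-1}S_{21}$. In (3) take $n=M$ and insert the polar decomposition of the COE [19],

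$$U_{oo}=w\rho w^T,\qquad U_{oh}=w\big(\sqrt{1-\rho^2},\,0\big)u,\qquad U_{hh}=-u^T(\rho\oplus1)u.$$

Here $\rho$ is diagonal, $w$ and $u$ are Haar, and the three are independent. Equation (3) becomes

$$w\Big[\rho+\sqrt{1-\rho^2}\;s(1+\rho s)^{-1}\sqrt{1-\rho^2}\Big]w^T .$$

This is within $C\|\rho\|$ of $wsw^T$, which has the law of $s$. Since $\mathbb E\operatorname{tr}\rho^2=m(m+1)/(M+m+1)$, the mixtures $\int\mathcal H_T\,dP_M$ converge to the law of $K$. Any limit point of $P_M$ therefore gives (4).

For uniqueness, start from a finite list with $\tau\le C$ and open $M$ ideal antennas. The full scattering matrix is unitary. So $1-S^{(M)\dagger}S^{(M)}$ has the same nonzero eigenvalues as the corresponding matrix on the hidden channels,

$$4(1+iY^\dagger)^{-1}(\operatorname{Im}Y)(1-iY)^{-1},\qquad Y=\gamma^{1/2}K'\gamma^{1/2}.\tag{5}$$

Here $K'$ has law $\mathcal H_{(1,\dots,1)}$ with $M$ ones. Its two-port scattering matrices are corners of $\mathrm{COE}(M+2)$, with density proportional to $\det(1-s^\dagger s)^{(M-3)/2}$. Hence $\mathbb E|K'_{ab}-i\delta_{ab}|^2\to0$.

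It follows that $\|Y-i\gamma\|_{\rm HS}$ and $\sum_c|Y_{cc}-i\gamma_c|$ tend to zero in probability, uniformly over such lists. We also have $\operatorname{Im}Y\ge0$ and $\|(1-iY)^{-1}\|\le1$. The eigenvalues and the trace of (5) therefore tend to $T_c$ and $\tau$, with the same uniformity. By continuity $P_M\to\delta_\omega$ under every $\mathcal H_\omega$, the case $\omega=\infty$ being trivial. Thus $P_M\to P$ under (4). ∎

We now turn to the origin of isotropy. Let $H=A+V$, where $A=A_N$ is deterministic, real and symmetric. The diagonal entries $V_x$ are independent, with a fixed common law that is not a point mass. The energy $E$ is independent of $V$ and has a fixed bounded density. Choose $\eta=\eta_N\to0$ with $N\eta\to\infty$, and set

$$G(z)=(H-z)^{-1},\qquad g_x=G_{xx}(E+i\eta),\qquad r_x=\operatorname{Im}g_x,\qquad \hat H=(H-E)/\eta .$$

For vectors we write $\langle f\rangle=N^{-1}\sum_xf_x$, $\|f\|=\langle|f|^2\rangle^{1/2}$ and $[f]=\langle rf\rangle/\langle r\rangle$. An unspecified site is uniformly distributed, and limits are in probability unless stated otherwise. The open upper half-plane is $\mathbb H$. We make three assumptions on the closed cavity.

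**(A1)** The variable $g_x$ is tight in $\mathbb H$, $r_x$ is uniformly integrable, and $G_{xx}(E+w\eta)-g_x\to0$ for each $w\in\mathbb H$.

**(A2)** With the supremum over real vectors $a$,

$$\sup_{|a_x|\le1}\Big|\frac{2\eta}{N}\sum_{x,y}a_xa_y\big(\operatorname{Im}G_{xy}(E+i\eta)\big)^2-\frac{\langle ar\rangle^2}{\langle r\rangle}\Big|\to0 .$$

**(A3)** Let $\theta_x=\arg(1+(\tilde V_x-V_x)g_x)$, with $\tilde V$ an independent copy of $V$. For each integer $n\ge1$, $\langle1-\cos n\theta\rangle$ is bounded away from zero in probability.

Assumption (A1) says that an average scattering matrix exists. Assumption (A2) is the Hauser–Feshbach formula $(\operatorname{Re}S_{ab})^2\approx T_aT_b/2\tau$ for weak antennas, averaged over arbitrary sets of positions, at the large absorption $\tau=4N\eta\langle r\rangle$. Assumption (A3) excludes phase shifts confined to a finite group.

**Theorem 2.** *Assume (A1)–(A3). Let $\Sigma=\Sigma_1+\Sigma_2$ be independent of $(V,E)$, with both terms complex symmetric, $\operatorname{Im}\Sigma_j\le0$, $\operatorname{rank}\Sigma_1=o(N\eta)$ and $\|\Sigma_2\|=o(\eta)$. For independent uniform sites $x_1,x_2,\dots$, the arrays*

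$$K_{ab}=\frac{\mathcal G_{x_ax_b}(E)-\delta_{ab}\operatorname{Re}g_{x_a}}{\sqrt{r_{x_a}r_{x_b}}}\tag{6}$$

*are tight. Every subsequential limit is isotropic, also conditionally on the limits of the $g_{x_a}$, and hence is a Heidelberg mixture (4). If $\Sigma$ is real, $K$ converges in law to $L$.*

Equation (6) is the impedance normalization used in experiments [20]. Together with (1) it gives $S$ for any antenna couplings. For real $\Sigma$, the conditional limit law is the Poisson kernel [4,5] with $\overline{S_{aa}}=(1+i\gamma_ag_{x_a})/(1-i\gamma_ag_{x_a})$. The environment is held fixed while $E$ is averaged, so $E$ may be read as a gate voltage on the cavity.

**Corollary 3.** *Let $A_N$ be the adjacency matrices of $d$-regular graphs, $d\ge3$, with edge expansion bounded below and $o(N)$ cycles of each fixed length. Let $E$ be uniform on a compact interval $I\subset(-2\sqrt{d-1},2\sqrt{d-1})$. Let $V_x=\lambda V^0_x$ with $V^0_x$ bounded and nonconstant, and let $\lambda\ne0$ be fixed and sufficiently small, depending on $d$, $I$ and the law of $V^0$. Then the conclusions of Theorem 2 hold for environments of the above form with $\operatorname{rank}\Sigma_1=o(N)$ and $\|\Sigma_2\|\to0$, provided $\eta_N\to0$ slowly enough.*

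Thus any independent passive reciprocal medium, of any size, may be attached to $o(N)$ vertices. The corollary is proved in Appendix C.

The proof of Theorem 2 rests on a *flip*, in which $V_x$ is replaced by $\tilde V_x$ at one uniform site $x$. Primes denote quantities after the flip, and $D=\tilde V_x-V_x$. The pair $(V,V')$ is exchangeable given $x$, and there is $d_0>0$ with

$$\mathbb P(|D|\ge d_0\mid V,x)\ge d_0.\tag{7}$$

Both $G$ and $\mathcal G$ obey

$$G'_{yw}=G_{yw}-\frac{D}{1+DG_{xx}}\,G_{yx}G_{xw}.\tag{8}$$

On the antenna sites, with $g$ and $r$ regarded as diagonal matrices,

$$S^{(m)}=r^{-1/2}g\,(\mathcal G^{-1}-g^{-1})(\bar g^{-1}-\mathcal G^{-1})^{-1}\,\bar g^{-1}r^{1/2},$$

where singular blocks $\mathcal G$ are covered by continuity. A flip at $x_1$ adds $D$ to the $(1,1)$ entries of both $\mathcal G^{-1}$ and $g^{-1}$. It preserves $|g_{x_1}|^2/r_{x_1}$ and changes the other $g_{x_a}$ by $o_P(1)$. Therefore

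$$S^{(m)\prime}=uS^{(m)}u+o_P(1),\qquad u=\operatorname{diag}(e^{-i\theta_{x_1}},1,\dots,1).\tag{9}$$

For $m=1$ this is exact, at every complex energy.

Call a random real vector $\psi$ a *quasimode* if $\|\psi\|=O_P(1)$ and $\|1_{|\hat H|>s}\psi\|\to0$ for all $s>0$. It may depend on $V$, $E$ and further randomness in any way.

**Lemma 4.** *For quasimodes $\psi=(\psi^1,\dots,\psi^k)$, every limit in law of the empirical measure of $(\psi_x/\sqrt{r_x},g_x,V_x)$ is almost surely the product of a centered Gaussian measure on $\mathbb R^k$, possibly degenerate, and a measure $\nu$ on $\mathbb H\times\mathbb R$.*

The proof is in Appendix B. We use the lemma to descend from the scale $\eta$ to the level spacing.

Fix $s>0$ and put $z=E+is\eta$. The resolvent identity bounds the trace norm, for large $N$, by

$$\|\mathcal G(z)-G(z)\|_1\le\frac{2\operatorname{rank}\Sigma_1+2\|\Sigma_2\|\operatorname{tr}\operatorname{Im}G(z)}{s\eta}=o_P(N).$$

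Choose $s_N\to0$ so slowly that $Ns_N\eta\to\infty$, and that this estimate and $G_{xx}(z_0)-g_x\to0$ hold at $z_0=E+is_N\eta$. Define a random walk by

$$z_{k+1}=z_k+\tfrac12(\operatorname{Im}z_k)\,e^{i\phi_k},$$

with independent uniform phases. Harmonic functions on $\mathbb H$ are martingales along it. The sequence $\log\operatorname{Im}z_k$ is a random walk with bounded steps and negative drift, so $z_k$ converges to a real point $E_*$. The displacement $E_*-E$ is Cauchy with width $s_N\eta$.

The laws of $(V,E_*)$ and $(V,E)$ thus merge in total variation. By the Schwarz–Pick lemma, replacing $E$ by $E_*$ changes $g_x$ by $o_P(1)$. It suffices to prove the theorem with $\mathcal G(E_*)$ in (6).

Given $V$, $E$ and $\Sigma$, the quantities $N^{-1}\operatorname{tr}\operatorname{Im}\mathcal G(z_k)$ and $N^{-1}\operatorname{tr}(1_{|\hat H|>s}\operatorname{Im}\mathcal G(z_k))$ are nonnegative martingales. Their initial values are $O_P(1)$ and $o_P(1)$, and so are their suprema. Consequently:

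$(*)$ *A conditionally centered Gaussian vector with covariance at most $O_P(1)\operatorname{Im}\mathcal G(z_k)$ is a quasimode, for any random $k$.*

We also use the Ward inequality $\mathcal G(z)\mathcal G(z)^\dagger\le\operatorname{Im}\mathcal G(z)/\operatorname{Im}z$. Let $k_\Lambda$ be the first $k$ with $\operatorname{Im}z_k\le\Lambda/N$.

**Lemma 5.** *If $\Lambda=\Lambda_N\to\infty$ and $\Lambda<Ns_N\eta$, then $\mathcal G_{xx}(z_{k_\Lambda})-g_x\to0$.*

*Proof.* Let $k\le k_\Lambda$ be random, put $q_y=\operatorname{Im}\mathcal G_{yy}(z_k)/r_y$, and let $\psi$ be Gaussian with covariance $\operatorname{Im}\mathcal G(z_k)$. By the Ward inequality, the covariance at two independent sites tends to zero. Hence for each real $t$,

$$\langle e^{it\psi/\sqrt r}\rangle-\langle e^{-t^2q/2}\rangle\to0 .$$

A scale mixture of centered Gaussians is Gaussian only if the scale is constant. By $(*)$ and Lemma 4,

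$$q_y-c\to0,\tag{10}$$

where $c=O_P(1)$ is the median of $q$.

We next choose a stopping time that is insensitive to a flip. Let $\delta$ be independent and uniform on $[\delta_0,2\delta_0]$, and put

$$\Delta_k=\langle\min(1,|\operatorname{Im}\mathcal G_{yy}(z_k)-r_y|)\rangle .$$

Let $\kappa$ be the smaller of $k_\Lambda$ and the first $k$ with $\Delta_k\ge\delta$. With probability tending to one, $\kappa\ge1$ and $\sup_k\operatorname{Im}z_k\le\eta$. A flip has rank one, so it then changes $\Delta_k$ by at most $4/(N\operatorname{Im}z_k)$.

The walk $\log\operatorname{Im}z_k$ visits each unit interval a bounded expected number of times. The sum of these changes over $k\le k_\Lambda$ is therefore $O_P(1/\Lambda)$. Since $\delta$ has a bounded density, $\mathbb P(\kappa'\ne\kappa)\to0$. The same rank bound and (10) give $c'-c\to0$ at $k=\kappa$.

Work on the event $\mathcal E=\{\langle\min(1,r)\rangle>4\delta_0\}$. Since $\Delta_{\kappa-1}<2\delta_0$, Harnack's inequality shows that $c$ is bounded away from zero in probability. Consider the one-port scattering matrix

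$$w(z)=\frac{g_x-\mathcal G_{xx}(z)}{\mathcal G_{xx}(z)-\bar g_x},\qquad\text{for which}\qquad q_x=\frac{1-|w|^2}{|1+w|^2}.$$

By (9), $w'=e^{-2i\theta_x}w$. At $z_\kappa$, both $q_x$ and $q_x'$ equal $c+o_P(1)$, so $\operatorname{Re}w-\operatorname{Re}w'\to0$. Equivalently,

$$Y(z)=\sin\theta_x\;e^{-i\theta_x}w(z)\qquad\text{satisfies}\qquad \operatorname{Im}Y(z_\kappa)\to0\ \text{ on }\mathcal E .$$

The function $Y^2$ is bounded and holomorphic, and $\mathcal E$ does not involve the walk. Optional stopping gives

$$\mathbb E\,1_{\mathcal E}Y(z_\kappa)^2=\mathbb E\,1_{\mathcal E}Y(z_0)^2\to0 .$$

Since $|Y|^2=\operatorname{Re}(Y^2)+2(\operatorname{Im}Y)^2$, we get $Y(z_\kappa)\to0$ on $\mathcal E$. Now $\sin\theta_x=Dr_x/|1+Dg_x|$, and $w(z_\kappa)$ does not depend on $\tilde V_x$. By (7), $w(z_\kappa)\to0$. Thus $\Delta_\kappa\to0$, and so $\kappa=k_\Lambda$ on $\mathcal E$ with probability tending to one. Finally let $\delta_0\to0$. ∎

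*Proof of Theorem 2.* Fix $\Lambda$ and put $z=z_{k_\Lambda}$, so that $N|E_*-z|=O_P(1)$. By Lemma 5 and the Ward inequality, $\mathcal G_{x_ax_b}(z)-\delta_{ab}g_{x_a}$ tends to zero as $N\to\infty$ and then $\Lambda\to\infty$.

The weak-$L^1$ bound for dissipative matrices [21, Lemma 3.1] states that $\{E:\|\mathcal G(E)\|_{\rm HS}>t\}$ has Lebesgue measure at most $CN/t$. Hence $Q=1+(E_*-z)\mathcal G(E_*)$ has norm $O_P(1)$, and

$$\mathcal G(E_*)=\mathcal G(z)+(E_*-z)\,\mathcal G(z)Q\,\mathcal G(z).$$

The last term is the conditional mean of $\psi\chi^T$, where $\xi$ is a standard real Gaussian vector and

$$\psi=N^{1/2}(E_*-z)\mathcal G(z)Q\xi,\qquad \chi=N^{-1/2}\mathcal G(z)\xi .$$

By the Ward inequality and $(*)$, the real and imaginary parts of $\psi$ and $\chi$ are quasimodes. With $k$ independent copies of $\xi$,

$$K_{ab}=i\delta_{ab}+\frac1k\sum_{j=1}^k\frac{\psi^j_{x_a}}{\sqrt{r_{x_a}}}\,\frac{\chi^j_{x_b}}{\sqrt{r_{x_b}}}+\text{error},$$

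and the error vanishes as $N$, $k$ and $\Lambda$ tend to infinity in this order. This proves tightness.

Pass to a subsequence along which $K$, the pairs $(g_{x_a},V_{x_a})$ and the empirical measure of $(g_x,V_x)$ converge jointly. Call the last limit $\nu$. By Lemma 4, given their limiting empirical measure, the normalized fields at different antennas are independent copies of a centered Gaussian vector, independent of those pairs. So, given $\nu$, the limit of $K$ is invariant under orthogonal conjugations and is independent of the pairs.

A flip at $x_1$ preserves $\nu$ and the joint law. By (9), the conditional law of $S^{(m)}$ is unchanged by an independent random phase $\theta$ on the first port. Assumption (A3) gives $\mathbb E[e^{in\theta}\mid\nu]\neq1$ for all $n\ne0$. Every nonzero Fourier mode of this law under the phase therefore vanishes, and the law is invariant under all phases on the first port. These phases and $O(m)$ generate $U(m)$. Theorem 1 completes the proof. ∎

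Two consequences are immediate. If $\operatorname{Im}\Sigma$ has rank at most $n$, so does $1-S^{(M)\dagger}S^{(M)}$, and $P$ is carried by lists of at most $n$ channels. Also, whatever the environment, the limiting normalized local density of states $q=\operatorname{Im}K_{11}$ satisfies

$$\mathbb E[f(q);\,q>0]=\mathbb E[q\,f(1/q);\,q>0]\qquad(f\ge0),$$

because $q$ is a Poisson kernel evaluated at a uniform phase. This is the sigma-model relation behind the symmetry of multifractal spectra [6,22].

To conclude, the Heidelberg ensembles are exactly the extremal isotropic ones. A disordered cavity satisfying (A1)–(A3) yields mixtures of them in every environment allowed by Theorem 2. We obtain no rate of convergence, and for a general lossy environment we do not compute the mixing measure from $\Sigma$. Billiards with no disorder at all are not covered.

## Appendix A: Consequences of the Hauser–Feshbach condition

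Let $\varphi,\chi$ be continuous functions that are $O((1+u^2)^{-1/2})$, and put $k^\varphi=\varphi(\hat H)/\eta$. We claim that

$$\sup_{|b_y|\le1}\Big\langle\Big|\eta\sum_yk^\varphi_{xy}b_yk^\chi_{yx}-\frac{r_x[b]}{\pi}\int\varphi\chi\Big|\Big\rangle\to0,\tag{11}$$

$$\Big\langle\eta\sum_y|k^\varphi_{xy}|^2\min(1,|k^\varphi_{xy}|)\Big\rangle\to0.\tag{12}$$

By (A1) and Harnack's inequality, $N^{-1}\operatorname{tr}\operatorname{Im}G(E+w\eta)-\langle r\rangle\to0$ in mean. Convergence of Poisson integrals gives

$$(N\eta)^{-1}\operatorname{tr}(\varphi\chi)(\hat H)-\frac{\langle r\rangle}{\pi}\int\varphi\chi\to0.\tag{13}$$

In particular, approximation in Hilbert–Schmidt norm reduces both claims to compactly supported functions. For these, (A2) gives

$$\|\chi(\hat H)(a-[a])\varphi(\hat H)\|^2_{\rm HS}=o_P(N\eta),$$

uniformly in bounded $a$. Hence in $(N\eta)^{-1}\operatorname{tr}(a\,\varphi(\hat H)\,b\,\chi(\hat H))$ we may replace $a$ and $b$ by $[a]$ and $[b]$. Using (13) and taking the supremum over $a$ proves (11).

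For (12), note that $\eta\sum_y|k^\varphi_{xy}|^2\le Cr_x$. By uniform integrability we may discard the sites where $r$ exceeds a large constant. Write $k^\varphi_{xy}=f_x\cdot e_y$ with $e_y=(\eta(1+\hat H^2))^{-1/2}\delta_y$. Then $e_y\cdot e_{y'}=\operatorname{Im}G_{yy'}$ and $|f_x|^2\le Cr_x$. The remaining entries are bounded, so it suffices to show that only $o_P(N/\eta)$ pairs have $|k^\varphi_{xy}|>\epsilon$.

Suppose there are at least $cN/\eta$ such pairs. Choose a maximal family of disjoint sets $Y$ of size $\ell=\lfloor c/2\eta\rfloor$, each contained in $\{y:|k^\varphi_{xy}|>\epsilon\}$ for some $x$. At most $N\ell$ pairs have $y$ uncovered, and each $y$ occurs in at most $C/\eta$ pairs. The family therefore covers at least $c'N$ sites. For each of its sets,

$$\sum_{y,y'\in Y}(\operatorname{Im}G_{yy'})^2=\Big\|\sum_{y\in Y}e_ye_y^T\Big\|_{\rm HS}^2\ge\Big(\frac{\epsilon^2\ell}{|f_x|^2}\Big)^2 .$$

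Let $a$ be an independent random sign on each $Y$ and zero elsewhere. Averaged over the signs, the first term in (A2) is bounded below, while $\langle ar\rangle^2$ is $O(\ell/N)$. By (A2), this situation has probability tending to zero.

## Appendix B: Proof of Lemma 4

We first treat a single quasimode $\psi$. The idea is to search among all approximate eigenvectors with a tilted Gaussian measure, which a flip changes only by a bounded factor.

Fix a real $h\in C_c^\infty(\mathbb C\times\mathbb H\times\mathbb R)$ and $\epsilon>0$. Let $J\ge2$, $s_0=e^{-J}$, $G_s=G(E+is\eta)$ and $G_*=G_{s_0}$. We let $N\to\infty$, then $J\to\infty$, and finally $\epsilon\to0$. Constants $C$ may depend on $h$ and $\epsilon$, but not on $J$. Define real matrices $F$ and $\Pi$ by

$$\mathsf F=F+i\Pi=\frac1J\int_{s_0}^1\eta\,G_s\,ds,\qquad\text{so that}\qquad\|F\|\le\frac{\pi}{2J},\quad 0\le\Pi\le1.\tag{14}$$

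For $\xi\in\mathbb R^N$, with $\partial=\partial/\partial v$ the Wirtinger derivative, put

$$v=\epsilon\sqrt{s_0\eta}\,G_*\xi,\qquad h_y=h(v_y,g_y,V_y),\qquad \Phi=-2\operatorname{Re}\big(\langle hv\rangle\langle r\,\partial h\rangle\big).$$

The function $\Phi$ is bounded, and Lipschitz in $v$ for the norm $\|\cdot\|$. Let $\mu_V$ have density $Z_V^{-1}e^{B\Phi}$ with respect to the standard Gaussian law of $\xi$, where $B=\epsilon^{-3}Ns_0\eta$.

*The tilt detects quasimodes.* Shifting $\xi$ by $\epsilon^{-1}\sqrt{s_0\eta}\,\psi$ shifts $v$ by $s_0(\hat H-is_0)^{-1}\psi=i\psi+o_P(1)$. The relative entropy of this shift is $B\epsilon\|\psi\|^2/2$. Convexity of $\log Z_V$ in $B$ and Jensen's inequality give

$$\mu_V(\Phi)\ge B^{-1}\log Z_V\ge\Phi\big|_{v=i\psi}-C_h\,\epsilon\big(\langle r\rangle^{1/2}+\|\psi\|^2\big)-o_P(1),\tag{15}$$

with $C_h$ depending only on $h$.

The quadratic form $\|v\|^2$ in $\xi$ has norm at most $\epsilon^2/(Ns_0\eta)$, and its trace is $\epsilon^2\langle r\rangle+o(1)$ in mean. The relative entropy of $\mu_V$ is at most $2B\sup|\Phi|$. The entropy inequality, applied to $Ns_0\eta\|v\|^2/4\epsilon^2$, yields

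$$\limsup_N\mathbb E\,\mu_V(\|v\|^2)\le C.\tag{16}$$

From now on $\xi$ is drawn from $\mu_V$ and is kept fixed during the flip.

*A flip has bounded cost.* Put $t=D/(1+Dg_x)$ and $t_*=D/(1+DG_{*,xx})$. Then $|t|\le1/r_x$ and $t_*-t\to0$. By (8),

$$\delta v_y=-t_*v_xG_{*,yx},\qquad\delta g_y=-t\,G_{1,yx}^2.\tag{17}$$

The function $\Phi$ is built from products of two averages $\langle p\rangle$ of smooth, compactly supported functions of $(v,g,V)$. Expand $p$ to second order in $\delta v$ and use the Ward identity. This gives

$$B|\delta\langle p\rangle|\le C\Big(1+|t_*v_x|\,\big|s_0\eta(G_*\partial p)_x\big|+|t_*v_x|^2\operatorname{Im}G_{*,xx}+|t|r_x\Big).$$

Since $\|s_0\eta G_*\|\le1$, (16) and (A1) show that $B\mu_V(|\Phi'-\Phi|)$ is tight as $N\to\infty$, uniformly in $J$. By exchangeability, so is $B\mu_{V'}(|\Phi'-\Phi|)$, and the latter bounds $\log(Z_{V'}/Z_V)$ from above. Hence the ratio of densities $\mu_V(\xi)/\mu_{V'}(\xi)$ is tight in the same sense.

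Using exchangeability once more, and then (14), we have for all $b,C_1>0$

$$\mathbb P\big(|(F'h')_x|>b,\ \mu_V\le C_1\mu_{V'}\big)\le C_1\,\mathbb P\big(|(Fh)_x|>b\big)\le \frac{CC_1}{(Jb)^2}.$$

Thus both $(Fh)_x$ and $(F'h')_x$ tend to zero as $N\to\infty$ and then $J\to\infty$.

*The effect of a flip.* We now compute $(F'h')_x$ at fixed $J$. For $y\ne x$, (17) gives

$$\delta h_y=-2\operatorname{Re}\big(t_*v_xG_{*,yx}\,\partial h_y\big)+O\big(\min(|\delta v_y|,|\delta v_y|^2)+\min(1,|\delta g_y|)\big).$$

We have $\sum_y|\mathsf F_{xy}|^2\le C_J\eta r_x$. By the Cauchy–Schwarz inequality and (12), the remainder and the term $y=x$ contribute $o_P(1)$ to $(\mathsf F\delta h)_x$. The linear terms are evaluated with (11) and

$$\int\frac{du}{(u-is)(u-is_0)}=0,\qquad\int\frac{du}{(u-is)(u+is_0)}=\frac{2\pi}{s+s_0}.$$

With $c_J=J^{-1}\log\frac{1+s_0}{2s_0}\in[\frac12,1]$, we obtain

$$(\mathsf F\delta h)_x=-2c_Jr_x\,\overline{t\,v_x[\partial h]}+o_P(1).$$

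The flip divides the row $x$ of $G_s$ by $1+DG_{s,xx}$. This equals $1+Dg_x+o_P(1)$ uniformly in $s\in[s_0,1]$, by (A1) and Montel's theorem. Moreover $\int_{s_0}^1|\eta(G_sh')_x|\,ds=O_P(1)$, by $\|\eta G_s\|\le1/s_0$, (17) and the Ward identity. Hence

$$(\mathsf F'h')_x=\frac{(\mathsf Fh)_x+(\mathsf F\delta h)_x}{1+Dg_x}+o_P(1).$$

Taking real parts,

$$|1+Dg_x|^2(F'h')_x=(1+D\operatorname{Re}g_x)(Fh)_x+Dr_xW_x+o_P(1),$$

$$W_x=(\Pi h)_x-2c_J\operatorname{Re}\big(v_x[\partial h]\big).$$

Therefore $Dr_xW_x\to0$ in the iterated limit. Since $W_x$ does not depend on $\tilde V_x$, (7) gives $W_x\to0$. By (16), $W_x$ is bounded in $L^2$, so $\langle hW\rangle\to0$.

*Conclusion.* Because $\Pi\ge0$,

$$\langle hW\rangle=\langle h\,\Pi h\rangle+c_J\Phi/\langle r\rangle\ge c_J\Phi/\langle r\rangle .$$

The positive part of $\mu_V(\Phi)$ thus tends to zero. Letting $\epsilon\to0$ in (15), the same holds for $\Phi|_{v=i\psi}$.

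Take $h=h_0(\operatorname{Im}v,g,V)$ times a cutoff in $\operatorname{Re}v$ equal to one near zero. Using a countable dense family of test functions, we find that any limiting empirical measure of $(\psi,g,V)$ almost surely satisfies

$$\Big(\int\psi\,h_0\Big)\Big(\int r\,\partial_\psi h_0\Big)\ge0\qquad\text{for all }h_0\in C_c^\infty .$$

The second factor is a nonzero linear functional of $h_0$. A linear functional whose product with it is everywhere nonnegative must be a nonnegative multiple of it. So $\int\psi h_0=c\int r\,\partial_\psi h_0$ for some $c\ge0$. This is Stein's characterization of the normal law: given $(g,V)$, the variable $\psi$ is centered Gaussian with variance $cr$. Applying it to all rational linear combinations of $\psi^1,\dots,\psi^k$ proves the lemma. ∎

## Appendix C: Proof of Corollary 3

Let $\zeta$ be the Green function at the root of the rooted $(d-1)$-ary tree. We use Klein's theorem [22], whose hypothesis covers every bounded law. For small $\lambda$, the spectrum on the regular tree is almost surely purely absolutely continuous near $I$. Uniformly for $E\in I$ and $0<\eta<1$, $\mathbb E|\zeta|^2$ is bounded above and $\mathbb E\operatorname{Im}\zeta$ is bounded away from zero.

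Thus $p=\mathbb P(\operatorname{Im}\zeta(E+i0)=0)<1$ for almost every $E\in I$. The recursion

$$1/\zeta=V-E-\sum_{j=1}^{d-1}\zeta_j\tag{18}$$

gives $p=p^{d-1}$, so $p=0$.

We verify the assumptions in the limit $N\to\infty$ followed by $\eta\to0$. Any sufficiently slow sequence $\eta_N$ then works. At fixed $\eta$, polynomial approximation lets us compute on the universal cover, and local empirical laws converge to those on the tree with independent potentials. Nontangential boundary values give tightness and stability in (A1). Absolute continuity gives convergence of $r_x$ in $L^1$, hence uniform integrability.

For (A2) we use a non-backtracking chain, as in [14]. For a directed edge $e=(x\to y)$, let $G^e$ be the resolvent of the branch beyond $e$, and let $\zeta_e=G^e_{yy}$. Define

$$\varphi^+_e=\frac{\eta\sum_w|G^e_{yw}|^2a_w}{\operatorname{Im}\zeta_e},\qquad \varphi^-_e=\frac{\eta\sum_w(G^e_{yw})^2a_w}{\operatorname{Im}\zeta_e},\qquad\omega^+_e=1,\qquad\omega^-_e=\frac{\zeta_e}{\bar\zeta_e}.$$

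For either sign, $|\varphi_e|\le1$. By the tree recursion, $\bar\omega_e\varphi_e$ is the weighted mean of $a_y$, with weight $\eta$, and of the values $\varphi_{e'}$ on the successors of $e$, with weights $\operatorname{Im}\zeta_{e'}$. The numbers

$$m_e=\frac{\operatorname{Im}\zeta_e\operatorname{Im}\zeta_{\bar e}}{|1-\zeta_e\zeta_{\bar e}|^2}=|g_y|^2\operatorname{Im}\zeta_{\bar e}\Big(\eta+\sum_{e'}\operatorname{Im}\zeta_{e'}\Big)$$

are invariant under the reversal $e\mapsto\bar e$. So $c_{ee'}=|g_y|^2\operatorname{Im}\zeta_{\bar e}\operatorname{Im}\zeta_{e'}$ satisfies $\sum_ec_{ee'}\le m_{e'}$. Multiply the variance identity for each weighted mean by $m_e$ and sum over $e$. This gives

$$\sum_{e\to e'}c_{ee'}\,|\varphi_{e'}-\bar\omega_e\varphi_e|^2\le N\eta\langle r\rangle .$$

The $c_{ee'}$ have positive limits in law. Hence $\varphi_{e'}\approx\bar\omega_e\varphi_e$, meaning that the mean difference vanishes uniformly in $a$. Since $d\ge3$, any two edges leaving $y$ have a common predecessor. They therefore share an approximate value $\varphi_y$, and $\varphi_x\approx\omega_e\varphi_y$. By expansion, $\varphi^+$ and $|\varphi^-|$ are approximately constant.

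We also have $(1-\omega^-_e\omega^-_{\bar e})\varphi^-_x\approx0$. In the limit, $\zeta_e$ and $\zeta_{\bar e}$ are independent copies of $\zeta$. If $\omega^-_e\omega^-_{\bar e}=1$ almost surely, then $\zeta$ would be purely imaginary, contradicting (18). So $\varphi^-\approx0$.

It follows that $\eta(GaG)_{yy}\approx0$ and $\eta(GaG^\dagger)_{yy}\approx r_y\varphi^+$. Averaging over $y$ identifies $\varphi^+\approx[a]$. The identity $2(\operatorname{Im}G_{xy})^2=|G_{xy}|^2-\operatorname{Re}(G_{xy}^2)$ now gives (A2).

For (A3), let $\mathcal Z$ be the support of the law of $\zeta(E+i0)$. It is infinite, since otherwise the right side of (18) would take more values than the left. Suppose that $\cos n\theta=1$ almost surely. Then the angle subtended at $E+\zeta_1+\dots+\zeta_d$ by two fixed points of $\operatorname{supp}V$ takes finitely many values. Hence $\mathcal Z+\mathcal Z$ lies in finitely many circles. Some circle $\mathcal C$ then contains infinitely many points of $\mathcal Z$, and each of the infinitely many translates $\mathcal C+z$, $z\in\mathcal Z$, must be one of those circles. This is impossible, and (A3) follows from the convergence of local empirical laws. ∎
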